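# Beyond the edge of chaos: the finite-width expansion of a noisy recurrent network to all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time recurrent tanh network of width $N$ with shared Gaussian weights, additive Gaussian noise of any fixed positive strength, and no bias or leak, started from its mean-field Gaussian law. We prove that its correlation functions have a complete expansion in $1/N$ at every value of the weight variance, including the edge of chaos and the chaotic phase. The coefficients obey factorial-power bounds uniformly in the depth $T$, and so do the remainders for $T\le\exp(N^{1/300})$. Hence this model has no $\mathcal O(1)$ correction to mean-field theory and no correction growing with $T$ at any order. In this range of depths, nonperturbative effects are at most stretched-exponentially small. We also compute the $1/N$ propagator in closed form. Its correlation length is finite at the edge of chaos, and no higher order lengthens it.

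## 1 Introduction

Wide random networks are nearly Gaussian, and the NN-QFT correspondence treats their deviations from Gaussianity as interactions. For critical feedforward networks, the interaction strength is the ratio of depth to width [2, 3]. Grosvenor and Jefferson [1] constructed the field theory of recurrent networks, in which the weight variance $\sigma_w^2$ acts as a 't Hooft coupling. Working in continuous time with a truncated nonlinearity, they found corrections to the propagator of orders $1$ and $T/N$. Their calculation requires weak coupling and breaks down at the edge of chaos. They asked whether the expansion exists at all orders and for higher-point functions, whether it extends to strong coupling, and whether nonperturbative effects matter.

We answer these questions for the unit-time-step, zero-bias member of their class,
$$h_{t+1}=W\phi(h_t)+\sqrt\kappa\,\xi_{t+1},\qquad \phi=\tanh,\qquad h_t\in\mathbb R^N. \tag{1.1}$$
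Here $\sigma_w,\kappa>0$, the weights $W_{ij}\sim\mathcal N(0,\sigma_w^2/N)$ are drawn once, and the $\xi_t$ are standard Gaussian vectors. Let
$$V(v)=\kappa+\sigma_w^2\,\mathbb E\,\phi(\sqrt v Z)^2,\qquad Z\sim\mathcal N(0,1).$$
Since $V(v)/v$ decreases strictly from $\infty$ to $0$, the map $V$ has a unique fixed point $q$. We take $h_0\sim\nu:=\mathcal N(0,qI_N)$, so that any dependence on the depth is a finite-width effect. The weights, the noises and $h_0$ are independent. Write $\langle\cdot\rangle$ for the average over $x\sim\mathcal N(0,q)$, and put
$$m=\sigma_w\langle\phi'\rangle,\qquad \lambda=V'(q).$$
We will see that $0\le\lambda\le m^2<1$ at every coupling.

Fix $p$, functions $u_1,\dots,u_p\in\{\mathrm{id},\phi\}$ and neurons $i_1,\dots,i_p\le p$. For $\mathbf t=(t_1\le\dots\le t_p)$, define
$$C_N(\mathbf t)=\mathbb E\prod_{l=1}^p u_l(h_{t_l,i_l}). \tag{1.2}$$

**Theorem 1.** *For all $\sigma_w,\kappa>0$ there are numbers $a_k(\mathbf t)$, independent of $N$, and a constant $A=A(\sigma_w,\kappa,p)$ such that*
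$$|a_k(\mathbf t)|\le A^{k+1}(k!)^A\qquad\text{for all }k\text{ and }\mathbf t,$$
*and, for all $k\ge0$, $N\ge p$ and $t_p\le\exp(N^{1/300})$,*
$$\Big|C_N(\mathbf t)-\sum_{j<k}\frac{a_j(\mathbf t)}{N^j}\Big|\le\frac{A^{k+1}(k!)^A}{N^k}.$$
*The term $a_0$ is the mean-field value, computed with independent $h_{t,i}\sim\mathcal N(0,q)$. Each $a_k$ converges when all times are translated to infinity.*

Truncating at $k\approx N^{1/2A}$ therefore determines $C_N$ up to an error $\exp(-N^c)$, for some $c>0$ and large $N$.

We can say more about the propagator $G_{hh}(T,\tau)=\mathbb E\,h_{T,1}h_{T+\tau,1}$, whose coefficients we denote by $a_k(T,\tau)$.

**Theorem 2.** *Let $\sigma_w,\kappa>0$. The propagator vanishes for odd $\tau$, and $a_0=q\delta_{\tau0}$. Its first correction is given by*
$$a_1(T,\tau)=m^\tau\Big[q+(q-\kappa)\frac{1-m^{2T}}{1-m^2}\Big]\qquad(\tau=2,4,\dots),$$
$$\lim_{T\to\infty}a_1(T,0)=\frac{\sigma_w^4\,V''(q)\,\big(\langle\phi^4\rangle-\langle\phi^2\rangle^2\big)}{2(1-\lambda)(1-\lambda^2)}.$$
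*For every $k$ and $\theta\in(m,1)$ there is a $C$ such that $|a_k(T,\tau)|\le C\theta^\tau$ and, for $T+\tau\le\exp(N^{1/300})$,*
$$\Big|G_{hh}(T,\tau)-\sum_{j<k}\frac{a_j(T,\tau)}{N^j}\Big|\le C\Big(\frac{\theta^\tau}{N^k}+e^{-N^{1/300}}\Big).$$

The leading correlations in time thus have correlation length $1/\log(1/m)$, and no higher order has a longer one. The mean-field edge of chaos lies at $\chi:=\sigma_w^2\langle\phi'^2\rangle=1$ [4, 5]. It plays no role in either theorem.

The main difficulty is uniformity in the depth. Shared weights make all pairs of times interact, and after $N$ steps the trajectory has probed the whole of $W$. In the chaotic phase there is also no contraction of nearby trajectories to exploit.

### Relation to other work

Rigorous mean-field limits on fixed time intervals go back to Ben Arous and Guionnet [6], and to Moynot and Samuelides [7] for discrete-time networks; see [8] for a recent account. Segadlo et al. [9] computed next-to-leading corrections for recurrent networks of fixed depth by field-theoretic methods. Hanin [3] proved finite-width expansions for networks with independent layers. We know of no earlier all-orders expansion for a nonlinear network with shared weights that reaches depths comparable to the width.

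Our $m$ is the effective gain in the linear equivalence proposed by Shen and Hu and derived with the cavity method by Clark [10]. Depth does enter finite-width corrections in other settings. Seleznova [11] finds a scale $T\sim\sqrt N$ in long-range linear recurrences, and Caesar [12] computes a $1/N$ shift of the edge of chaos in feedforward networks.

We borrow several tools. Decoupling parameters combined with Cauchy estimates come from constructive field theory [13], and our conditioning of a Gaussian matrix is that of Bolthausen [14]. We use Nelson's hypercontractivity [15] to bound the transmission of information, in the spirit of Ahlswede and Gács [16]. Bounding $1/N$ coefficients by polynomial interpolation in $1/N$ is an idea from Chen, Garza-Vargas, Tropp and van Handel [17].

The paper is organized as follows. In sec. 2 we integrate out the weights and obtain an exact fixed-point equation. In sec. 3 we show that long time intervals in a correlator can be shortened at negligible cost. In sec. 4 we construct the expansion and prove both theorems, and sec. 5 discusses their scope. The longest estimate is deferred to appendix A.

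## 2 The finite-width field theory

Our strategy is to express the network through independent Gaussian variables and a small matrix $E$, the fluctuation of the bi-local field. This matrix solves an equation that remains stable when its parameters are made complex.

Throughout, $\delta=1/100$ and $N$ is large. Positive constants $C,c$ may depend on $\sigma_w,\kappa,p,\theta$ and the number of copies of the network, but not on $N$ or on times. For matrices, $|\cdot|_\infty$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the largest entry, the operator norm and the Frobenius norm. Since $|\phi|\le1$, the monomial in (1.2) has $L^4$ norm at most $CN^{p/2}$ at all times. We use this crude bound to discard rare events.

### 2.1 Integrating out the weights

We will need several copies of the network, so we index states by a forest with $n$ vertices and a bounded number of leaves. Vertices are ordered by depth, and $a^-$ is the parent of $a$. Roots carry independent samples of $\nu$. Every other vertex carries $h_a=W\phi(h_{a^-})+\sqrt\kappa\,\xi_a$, with its own noise. Let $X$ be the $N\times n$ matrix with columns $h_a$. Define
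$$\Sigma(X)_{ab}=\kappa\delta_{ab}+\frac{\sigma_w^2}{N}\,\phi(h_{a^-})\cdot\phi(h_{b^-})$$
if neither vertex is a root, and $\Sigma_{ab}=q\delta_{ab}$ otherwise.

Integrating over each row of $W$ at fixed $X$ shows that $X$ has density
$$\prod_{i=1}^N\mathcal N\big(X_{i\cdot};0,\Sigma(X)\big). \tag{2.1}$$
The leading $a\times a$ block of $\Sigma$ involves only the columns before $a$. Hence (2.1) factorizes into Gaussian conditional densities for the successive columns. If $\Lambda$ is the lower-triangular Cholesky factor of $\Sigma$, it follows that
$$X=G\Lambda^{\mathsf T}, \tag{2.2}$$
where $G$ has independent standard Gaussian entries. The first $a$ columns of $X$ and of $G$ determine each other.

### 2.2 Mean-field theory and its stability

Let $f(s)=\sigma_w^2\,\mathbb E\,\phi(x)\phi(y)$, where $x,y$ are centered Gaussians with variance $q$ and covariance $s$. By Mehler's formula, $f$ is an odd power series with nonnegative coefficients. Moreover $f'(0)=m^2$ and $f(q)=q-\kappa$. With $\rho^2:=1-\kappa/q$, we obtain $f(s)\le\rho^2s$ on $[0,q]$, and $m\le\rho<1$.

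Since $x\phi(x)$ increases with $|x|$ while $\phi'(x)$ decreases, we also have
$$0\le\lambda=\frac{\sigma_w^2}{q}\langle x\phi\phi'\rangle\le\frac{\sigma_w^2}{q}\langle x\phi\rangle\langle\phi'\rangle=m^2 .$$

The mean-field covariance $S$ has $S_{aa}=q$, has $S_{ab}=f(S_{a^-b^-})$ for distinct non-roots, and vanishes otherwise. Let $d(a,b)$ be the least $j$ for which the $j$th ancestors of $a$ and $b$ coincide, or $\infty$ if there is none. Then
$$0\le S_{ab}\le q\rho^{2d(a,b)},\qquad \kappa I\le S\le CI. \tag{2.3}$$

Let $\Lambda(E)$ be the Cholesky factor of $S+E$. Writing $\Lambda(E)=\Lambda(0)(I+B)$ gives
$$B=\mathrm{low}\big(\Lambda(0)^{-1}E\Lambda(0)^{-\mathsf T}-BB^{\mathsf T}\big),$$
where $\mathrm{low}$ keeps the strictly lower triangle and half of the diagonal. For $\|E\|_F\le c$ this equation is a contraction near $B=0$. Thus $\Lambda$ extends analytically to such complex symmetric $E$, with
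$$\|\Lambda(E)-\Lambda(0)\|_F\le C\|E\|_F. \tag{2.4}$$

Now put
$$X(E)=G\Lambda(E)^{\mathsf T},\qquad \Psi(E)=\Sigma(X(E))-S,\qquad \eta=\Psi(0).$$
By (2.2), the true fluctuation $E=\Sigma-S$ solves $E=\Psi(E)$. By induction on leading blocks, it is the only real solution. The matrix $X^0:=X(0)$ has independent $\mathcal N(0,S)$ rows.

For small real $E$, let $\bar\Psi(E)=\mathbb E\Psi(E)$. Up to a constant, each entry is the integral of a bounded function against a Gaussian density in at most two variables. Hence $\bar\Psi$ extends to a bounded analytic function on $|E|_\infty\le c$, with $\bar\Psi(0)=0$.

Let $\mathcal L=D\bar\Psi(0)$. For non-roots $a,b$ with parents $\alpha,\alpha'$,
$$(\mathcal LE)_{ab}=\begin{cases}\lambda E_{\alpha\alpha},&\alpha=\alpha',\\ f'(S_{\alpha\alpha'})E_{\alpha\alpha'}+w(S_{\alpha\alpha'})(E_{\alpha\alpha}+E_{\alpha'\alpha'}),&\alpha\ne\alpha',\end{cases}$$
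where $w(s)=\frac12\sigma_w^2\,\mathbb E\,\phi''(x)\phi(y)=O(s)$ and $f'(s)=m^2+O(s)$.

Consequently $(\mathcal L^jE)_{ab}$ is a sum over at most $2j+1$ routes. A route follows the ancestors of $(a,b)$ and may switch once to a diagonal entry. By (2.3), the off-diagonal values of $S$ along it have bounded sum. Therefore
$$\text{each route of length }j\text{ has weight at most }Cm^{2j}. \tag{2.5}$$
This holds on both sides of the edge of chaos.

### 2.3 Complex couplings

We introduce two deformations. A parameter $z$ counts fluctuations through
$$\Psi_z=\bar\Psi+z(\Psi-\bar\Psi).$$
We also *mark* some non-root vertices and give each a parameter $\zeta_a$, with $\zeta_a=1$ at unmarked vertices. Writing $(\zeta\circ B)_{ab}=\zeta_a\zeta_bB_{ab}$, consider
$$S+E=qI+\zeta\circ\big(S+\Psi_z(E)-qI\big). \tag{2.6}$$
For $z=1$ and $\zeta_a\in\{0,1\}$, this is the representation (2.2) of a *cut* forest, in which every vertex with $\zeta_a=0$ has become a new root.

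**Lemma 3.** *Fix $\theta\in(m,1)$ and an integer $b\ge1$, and let $n\le N^\delta$. Suppose that marks on any line of descent are at least $b$ steps apart, and that $S_{aa'}\le1/N$ whenever $a$ is marked and $a'\ne a$. There is an event $\Omega$ for $G$, with $\mathbb P(\Omega^c)\le e^{-cN^{2\delta}}$, on which the following holds.*

*For $|z|\le N^{1/10}$ and $|\zeta_a|\le\theta^{-b}$, equation (2.6) has a unique solution with $|E|_\infty\le N^{-1/3}$. It is analytic in $(z,\zeta)$ and satisfies $|X(E)-X^0|_\infty\le1$. At $z=\zeta=1$,*
$$|E-(I-\mathcal L)^{-1}\eta|_\infty\le N^{-0.9}. \tag{2.7}$$

*Proof.* Let $\Omega$ be the event that $|G|_\infty\le N^\delta$ and that all entries of $\eta$ and $D\Psi(0)-\mathcal L$ are at most $N^{-1/2+\delta}$ in modulus. By (2.4), these entries are averages of $N$ independent centered variables with bounded subgaussian norm. A union bound gives the probability estimate.

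On $\Omega$, if $|E|_\infty\le N^{-3\delta}$ then
$$|X(E)-X^0|_\infty\le Cn^{3/2}N^\delta|E|_\infty\le1.$$
Since $\tanh$ is bounded on $|\operatorname{Im}x|\le1$, the map $\Psi$ is analytic and bounded on this polydisc. For $|E|_\infty\le N^{-1/3}$, Cauchy's estimate gives
$$\|D\Psi_z(E)-\mathcal L\|_{\infty\to\infty}\le C(1+|z|)\big(N^{-1/2+3\delta}+N^{6\delta}|E|_\infty\big)=o(1). \tag{2.8}$$

A route of length $j$ collects at most $2j/b+4$ marked factors. By (2.5), the $j$th power of $\zeta\circ\mathcal L$ has norm at most $Cj(m/\theta)^{2j}$. Hence $I-\zeta\circ\mathcal L$ has a bounded inverse. Rewrite (2.6) as
$$E=(I-\zeta\circ\mathcal L)^{-1}\big[\zeta\circ(\Psi_z(E)-\mathcal LE)+\zeta\circ(S-qI)-(S-qI)\big].$$
At $E=0$ the right side is $O(|z|N^{-1/2+\delta}+N^{-1})=o(N^{-1/3})$. By (2.8) it is a contraction of the stated ball. Iteration from $0$ gives an analytic solution, which is real for real parameters.

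At $z=\zeta=1$ the solution has $|E|_\infty\le CN^{-1/2+\delta}$. Inserting this in (2.8) gives (2.7). ∎

## 3 Beyond the edge of chaos

We now show that a correlator hardly depends on the length of a long interval between insertions. An all-orders expansion needs this with errors smaller than every power of $N$, after averaging over the weights. We first use two copies of the network to treat depths up to a small power of $N$. A larger, fixed number of copies then extends the result to stretched-exponential depths. The copies share weights but have independent noise.

Set
$$\beta=\frac{2\rho^2}{1+\rho^2},\quad \beta'=\frac{3+\beta}4,\quad L=\Big\lceil\frac{2\log N}{\log(1/\beta')}\Big\rceil,\quad n_*=\Big\lfloor\frac{N^\delta}{20}\Big\rfloor,\quad K=N^{\delta/2}.$$
Since $\rho^2<\beta'<1$, we have $q\rho^{2L}\le1/N$.

Let $P$ be the transition operator of (1.1) at fixed $W$. For a monomial $F$ as in (1.2), with all times at most $n_*$, define the $W$-dependent quantities
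$$U(x)=\mathbb E[F\mid W,\,h_0=x],\qquad \bar U=\nu P^{n_*}U.$$

### 3.1 Cutting the double-copy system

**Lemma 4.** *For $\theta\in(m,1)$ and $t,\tau\le n_*$,*
$$\|P^\tau U(h_t)-\bar U\|_{L^2}\le CN^C\theta^\tau.$$

*Proof.* We first show that
$$\|P^\tau U(h_t)-\nu P^sU\|_{L^2}\le C\theta^s\qquad(s\ge0,\ \ s+L\le\tau\le2n_*). \tag{3.1}$$
Choose $\theta_0\in(m,\theta)$, and then $b$ so large that $R:=\theta_0^{-b}$ satisfies $R-1\ge\theta^{-b}$.

Take a stem of length $t$ that splits into two branches. On each branch place a copy of $F$, with its time origin at distance $\tau$ from the split. On each branch mark the $r=\lfloor s/b\rfloor+1$ vertices at distances $\tau-s,\tau-s+b,\dots$ from the split. Lemma 3 applies with $\theta_0$. So, at $z=1$,
$$\mathcal F(\zeta)=\mathbb E\big[F^{(1)}F^{(2)}\,1_\Omega\big]$$
is analytic and bounded by $C$ for $|\zeta_a|\le R$. For $\zeta\in\{0,1\}^{2r}$ it equals the expectation in the cut forest, up to $e^{-cN^{2\delta}}$.

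Consider the alternating sum of these expectations over $\{0,1\}^{2r}$. Given $W$ and $h_t$, the branches are independent, and the expectation on each depends only on its last cut. Patterns with a cut after the first mark therefore cancel in pairs, by toggling the first mark. On each branch there remains $P^\tau U(h_t)-\nu P^sU$. So the alternating sum is the square of the left side of (3.1).

The alternating sum of $\mathcal F$ is the integral of $\partial_1\cdots\partial_{2r}\mathcal F$ over $[0,1]^{2r}$. By Cauchy's estimate it is at most $C(R-1)^{-2r}\le C\theta^{2s}$. The total error $4^re^{-cN^{2\delta}}$ is smaller still, because $r,s\le N^\delta$. This proves (3.1).

Apply (3.1) twice with $\tau=2n_*$ to obtain $\|\nu P^sU-\bar U\|_{L^2}\le C\theta^s$ for $s\le n_*$. For $L\le\tau\le n_*$, the lemma follows by taking $s=\tau-L$. For $\tau<L$ it follows from the crude moment bound. ∎

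### 3.2 The many-copy system

Let $p_L(x,y)$ be the density of $P^L$, and let $\mu$ denote both $\nu P^L$ and its density. We will show that the law of the state at a late time is essentially dominated by $e^K\mu$.

For $k=2^r$ put $L'=(r+1)L$, and build the following tree.

1. Begin with a stem of any length $s\le L'$.
2. Perform $r$ rounds, in each of which every current endpoint grows two branches of length $L$. Call the resulting endpoints $H_0^1,\dots,H_0^k$.
3. Continue each endpoint for $L$ more steps, ending at $Y^1,\dots,Y^k$.

**Proposition 5.** *There is a constant $C_1\ge1$, independent of $k$ and $s$, such that for $N\ge N_0(k)$,*
$$\mathbb P\Big(\sum_{a=1}^k\log\frac{p_L(H_0^a,Y^a)}{\mu(Y^a)}>C_1K\Big)\le e^{-K/2}.$$

The proof is in appendix A. Because $C_1$ is independent of $k$, we can make the cost per copy a small fraction of $K$ while keeping the same probability bound. This allows the estimate to be iterated.

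### 3.3 Very deep networks

**Lemma 6.** *Let $D_0=\lfloor n_*/p\rfloor$. If $\tau\ge D_0$ and $t+\tau\le\exp(N^{\delta/3})$, then*
$$\|P^\tau U(h_t)-\bar U\|_{L^2}\le e^{-cK}.$$

*Proof.* Fix a power of two $k\ge8C_1$, and let $u=C_1K/k\le K/8$. Define
$$B(W,x)=\mathbb P\big(p_L(h_{L'-L},h_{L'})>e^u\mu(h_{L'})\ \big|\ W,\,h_0=x\big).$$
Condition on $W$ and on the end $h_s$ of the stem. By Jensen's inequality at each split, the probability that all $k$ terms in Proposition 5 exceed $u$ is at least $B(W,h_s)^k$. Thus $\mathbb E\,B(W,h_s)^k\le e^{-K/2}$.

Let $\epsilon=e^{-K/4k}$ and $\mathcal G=\{x:B(W,x)\le\epsilon\}$. Markov's inequality gives
$$\mathbb P(h_s\notin\mathcal G)\le e^{-K/4}\qquad(s\le L').$$
Taking $s=L$ gives $\mathbb E\,\mu(\mathcal G^c)\le e^{-K/4}$. By the definition of $B$, every function $0\le\psi\le1$, which may depend on $W$, satisfies
$$P^{L'}\psi(x)\le e^u\mu(\psi)+\epsilon\qquad(x\in\mathcal G). \tag{3.2}$$
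With $\psi=1_{\mathcal G^c}$ we find, for every $T$,
$$\mathbb P(h_T\in\mathcal G,\ h_{T+L'}\notin\mathcal G)\le e^{-K/8}+\epsilon\le2\epsilon .$$
Hence $\mathbb P(h_T\notin\mathcal G)\le2(T+1)\epsilon$. Using (3.2) again,
$$\mathbb E\,\psi(h_T)\le e^K\,\mathbb E\,\psi(h_L)+e^{-cK}\qquad\big(L'\le T\le\exp(N^{\delta/3})\big).$$

Take $\psi=\min\{1,(P^{D_0}U-\bar U)^2\}$. Lemma 4 gives $\mathbb E\,\psi(h_L)\le e^{-cN^\delta}$, so $\mathbb E\,\psi(h_T)\le e^{-cK}$. The crude $L^4$ bound removes the truncation. This proves the lemma for $\tau=D_0$ and $t\ge L'$, and Lemma 4 covers $t<L'$.

For larger $\tau$, note that $P^\tau U(h_t)$ is the conditional expectation of $P^{D_0}U(h_{t+\tau-D_0})$ given $(W,h_t)$, and apply Jensen's inequality. ∎

## 4 Perturbative corrections

We first expand correlators of short networks, with bounds that deteriorate with the depth. We then combine sec. 3 with interpolation in $N$ to remove this dependence.

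### 4.1 Short networks

Here the forest is a chain with $n=t_p+1$ vertices, so $S=qI$. There are no marks. Let $F$ be the monomial in (1.2), and expand
$$F\big(X(E(z))\big)=\sum_{j\ge0}z^jF_j.$$

**Lemma 7.** *Each $\mathbb EF_j$ is a polynomial in $1/N$, with coefficients independent of $N$ and powers between $j/2$ and $j$. Let $Q_J(1/N)=\sum_{j<J}\mathbb EF_j$. For $n\le N^\delta$ and $1\le J\le N^\delta$,*
$$|C_N(\mathbf t)-Q_J(1/N)|\le CN^{-J/10},$$
*with $C$ independent of $J$.*

*Proof.* Solve $E=\Psi_z(E)$ order by order, starting from $E(0)=0$. This expresses $F_j$ as a finite sum of terms. Each is a function of the first $p$ rows of $G$, multiplied by $j$ Taylor coefficients of $\Psi-\bar\Psi$. Each such coefficient has the form $N^{-1}\sum_iy(G_{i\cdot})$, where $y$ is centered, has polynomial growth and is independent of $N$.

Expand the $j$ sums. An index larger than $p$ must occur at least twice to contribute. A pattern with $r\le j/2$ such indices occurs $(N-p)(N-p-1)\cdots(N-p-r+1)$ times and carries a factor $N^{-j}$. This proves the first claim.

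On $\Omega$, Lemma 3 bounds $F$ for $|z|\le N^{1/10}$ by a random variable of bounded mean. Cauchy's estimate bounds the expected Taylor remainder at $z=1$ on $\Omega$ by $CN^{-J/10}$.

It remains to bound $F_j$ off $\Omega$. For arbitrary $G$ put $M=n+|G|_\infty$. Then $\Psi$ is analytic and bounded on $|E|_\infty\le cM^{-3}$, and the contraction in Lemma 3 works for $|z|\le c'M^{-3}$. Hence $|F_j|\le(CM)^{3j+p}$, and $\|F_j\|_{L^2}\le N^{C(j+1)}$ for $j\le N^\delta$. The contribution of $\Omega^c$ is therefore at most $N^{CJ}e^{-cN^{2\delta}}\le N^{-J}$. ∎

We define $a_j(\mathbf t)$ as the $j$th coefficient of $Q_J$ for any $J>2j$. In particular, $a_0=\mathbb EF(X^0)$ is the mean-field value.

### 4.2 Removing the infrared cutoff

*Proof of Theorem 1.* Call $t_l-t_{l-1}$, with $t_0=0$, the *gaps* of $\mathbf t$. To *cap* the gaps at $D$ is to shorten every longer gap to $D$.

**Shortening a gap.** If the $l$th gap is $g$, the Markov property at fixed $W$ gives
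$$C_N(\mathbf t)=\mathbb E\big[F_{\rm past}\,P^gU(h_{t_{l-1}})\big].$$
Here $F_{\rm past}$ collects the earlier insertions and $U$ corresponds to the later ones. Neither depends on $g$. Suppose that $t_p\le n_*$ and that $\mathbf t'$ is obtained by shortening one gap to $g'$. Lemma 4 gives, for any $\theta_0\in(m,1)$,
$$|C_N(\mathbf t)-C_N(\mathbf t')|\le CN^C\theta_0^{g'}. \tag{4.1}$$
If only $t_p\le\exp(N^{\delta/3})$, cap the gaps at $D_0$, from the last to the first. At each stage $U$ involves times at most $n_*$. By Lemma 6,
$$\text{capping at }D_0\text{ changes }C_N\text{ by at most }e^{-cK}. \tag{4.2}$$

**Interpolation.** By Lagrange's formula, the coefficients of a polynomial of degree less than $J$ are at most $(2J)^{2J}$ times its maximum on $\{1,\frac12,\dots,\frac1J\}$.

Let $M$ be a large integer with $n,J\le M^\delta/20$. Suppose that a correlator, or a difference of two, is bounded by $\Delta$ at the widths $M,2M,\dots,JM$. By Lemma 7, the $i$th coefficient of its polynomial $Q_J$ is at most
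$$(2J)^{2J}M^i\big(\Delta+CM^{-J/10}\big). \tag{4.3}$$
Lemma 7 with $J=1$ shows that we may always take $\Delta=C$. With the least admissible $M$, the coefficient is therefore at most
$$C(2J)^{2J}\big(C(n+J)\big)^{100i}. \tag{4.4}$$

**Coefficients.** Fix $m<\theta_0<\theta<1$. Let $g$ be a largest gap of $\mathbf t$, and shorten it by one to obtain $\mathbf t'$. Apply (4.3) to the difference, with
$$M=\lceil e^{\varepsilon g/(j+1)}\rceil,\qquad J=B(j+1),\qquad \Delta=C(JM)^C\theta_0^g,$$
as allowed by (4.1). Choose $\varepsilon$ so small that $M^{j+C}\theta_0^g\le2^{j+C}\theta^g$. Then choose the integer $B$ so large that $M^{j-J/10}\le\theta^g$. The conditions on $M$ hold once $g\ge C(j+1)^2$. Thus
$$|a_j(\mathbf t)-a_j(\mathbf t')|\le\big(C(j+1)\big)^{C(j+1)}\theta^g\qquad\big(g\ge C(j+1)^2\big). \tag{4.5}$$

Repeatedly shorten a largest gap until all gaps are at most $C(j+1)^2$. Each value of $g$ occurs at most $p$ times, so the changes are summable. At the final configuration, apply (4.4) with $J=2j+1$. This proves the uniform bound on $a_j$. Convergence as $t_1\to\infty$, with the other gaps fixed, also follows from (4.5).

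**Remainders.** Let $1\le k\le N^{\delta/10}$, with $N$ large. Cap the gaps at $D=\lceil Ck^2\log N\rceil\le D_0$. By (4.2) and (4.1), this changes $C_N$ by at most $N^{-k}$. By (4.5), it changes each $a_j$ with $j<k$ by at most $(Ck)^{Ck}N^{-k}$.

For the capped configuration use Lemma 7 with $J=10k$. The coefficients of $Q_J$ through order $k$ are $a_0,\dots,a_k$, which we have bounded. By (4.4), the higher terms sum to at most
$$(Ck)^{Ck}\Big(\frac{(Ck^2\log N)^{100}}{N}\Big)^{k+1}\le(C'k)^{C'k}N^{-k},$$
where we used $(\log N)^r\le r!\,N$. This proves the remainder bound in this range.

If $k>N^{\delta/10}$, or if $N$ is bounded and $k\ge1$, then $N\le(Ck)^C$. The bound then follows from the coefficient bound and the crude moment bound after increasing $A$. Finally, the case $k=0$ follows from $k=1$. ∎

### 4.3 The loop-corrected propagator

*Proof of Theorem 2.* The law of the network is invariant under $(W,h_t)\mapsto(-W,(-1)^th_t)$. So $G_{hh}=0$ for odd $\tau$.

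**Decay.** Fix $m<\theta_0<\theta$. For $U(x)=x_1$, the symmetry $h\mapsto-h$ gives $\bar U=0$. Lemma 4 yields $|G_{hh}|\le CN^C\theta_0^\tau$ when $T,\tau\le n_*$. By (4.2), the same bound holds on the whole stated range with an added $e^{-cK}$.

For $T\le\tau$, the argument for (4.5), applied to $G_{hh}$ itself with $g=\tau$, gives $|a_j(T,\tau)|\le C_j\theta^\tau$. For $T>\tau$, use (4.5) to shorten $T$ to $\tau$. Bounded values of $\tau$ are covered by Theorem 1. Since $\theta$ was arbitrary, the coefficient bound also holds with $\theta_0$.

The remainder at any order $k'$ is consequently at most
$$C\min\{N^{-k'},\,N^{C'}\theta_0^\tau\}+e^{-cK},$$
with $C'$ independent of $k'$. For large $k'$, a weighted geometric mean bounds this minimum by $N^{-k}\theta^\tau$. Adding the terms of orders $k\le j<k'$ proves the remainder estimate.

**The first coefficient.** This is the $1/N$ term of $\mathbb EF_1+\mathbb EF_2$. Write $E(z)=zE_1+z^2E_2+\cdots$, so that
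$$E_1=(I-\mathcal L)^{-1}\eta,\qquad F_1=F'[E_1],\qquad F_2=F'[E_2]+\tfrac12F''[E_1,E_1].$$
The derivatives $F',F''$ with respect to $E$ depend only on the first row $x$ of $X^0$. Its entries are independent $\mathcal N(0,q)$ variables.

Take $F=u(h_{t,1})v(h_{s,1})$, with $u,v\in\{\mathrm{id},\phi\}$ and $\tau=t-s\ge2$ even. Only the first row of $E_1$'s defining average contributes to $\mathbb EF_1$. Its share of $E_1$ is $e/N$, where
$$e_{tr}=\sigma_w^2\sum_{j=1}^rm^{2j-2}\phi(x_{t-j})\phi(x_{r-j})\quad(r<t),\qquad e_{tt}=\sigma_w^2\sum_{j=1}^t\lambda^{j-1}\big(\phi(x_{t-j})^2-\langle\phi^2\rangle\big).$$
The derivative of $x_t$ in the direction $e$ is
$$q^{-1}\Big(\sum_{r<t}e_{tr}x_r+\tfrac12e_{tt}x_t\Big).$$
Varying $x_s$ contributes nothing, since $u(x_t)$ is independent and centered. The term with $e_{tt}$ vanishes by parity in $x_s$. The remaining expectations are $\mathbb E[\phi(x_{t-j})\phi(x_{r-j})x_rv(x_s)]$. They vanish unless $r-j=s$ and $t-j=r$, which forces $j=\tau/2$. Hence
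$$N\,\mathbb EF_1=m^\tau\langle u'\rangle\langle\phi v\rangle/\langle\phi'\rangle .$$

In $\mathbb EF_2$, the first row's share of the two empirical averages contributes only $O(N^{-2})$. We may thus replace $F',F''$ by their means, which are derivatives of a Gaussian expectation with respect to its covariance.

That expectation is odd in $E_{ts}$. Its second derivative therefore involves only $E_{ts}E_{tt}$ and $E_{ts}E_{ss}$, which have zero mean at $E=E_1$ by parity. Its first derivative is $\langle u'\rangle\langle v'\rangle E_{ts}$. The proof of Lemma 7, applied to $E_{ts}(z)$, shows that
$$\mathbb E(E_2)_{ts}=\mathbb E\,\Sigma_{ts}+O(N^{-2}),\qquad \mathbb E\,\Sigma_{ts}=\sigma_w^2\,\mathbb E\,\phi(h_{t-1,1})\phi(h_{s-1,1})\quad(s\ge1).$$

Let $A_{uv}(s)$ be the first coefficient at fixed $\tau$, with $A_{\phi\phi}(-1)=0$. We have shown that
$$A_{uv}(s)=\sigma_w^2\langle u'\rangle\langle v'\rangle A_{\phi\phi}(s-1)+m^\tau\langle u'\rangle\langle\phi v\rangle/\langle\phi'\rangle .$$
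For $u=v=\phi$ this gives
$$A_{\phi\phi}(s)=m^\tau\langle\phi^2\rangle\,\frac{1-m^{2s+2}}{1-m^2}.$$
For $u=v=\mathrm{id}$ it then gives the stated $a_1(T,\tau)$, since $\sigma_w^2\langle\phi^2\rangle=q-\kappa$ and $\langle x\phi\rangle=q\langle\phi'\rangle$.

For $F=h_{t,1}^2$ or $F=\phi(h_{t,1})^2$, the same formulas give $\mathbb EF_1=0$. The same evaluation of $\mathbb EF_2$ gives
$$a_1(t+1,0)=\lambda\,a_1(t,0)+\tfrac12V''(q)\,\mathbb E\,e_{tt}^2 .$$
As $t\to\infty$, $\mathbb E\,e_{tt}^2\to\sigma_w^4(\langle\phi^4\rangle-\langle\phi^2\rangle^2)/(1-\lambda^2)$, and the stated limit follows. ∎

## 5 Discussion

For the network (1.1), the expansion parameter of correlation functions is $1/N$. The depth can be far larger than the width, and the coupling can be arbitrarily strong. The propagator's decay is governed by $m^2=\sigma_w^2\langle\phi'\rangle^2$, while chaos is governed by $\chi=\sigma_w^2\langle\phi'^2\rangle$. Both equal $\sigma_w^2(1-2q)$ to first order in $q$. A theory truncated at that order cannot distinguish them, although $m$ never reaches $1$.

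The diagrams of [1] were computed in continuous time, which our theorems do not cover, so the following comparison is only an interpretation. The $\mathcal O(1)$ cactus diagrams appear to repeat a dressing already contained in the self-consistent propagator. The $\mathcal O(T/N)$ mushroom diagrams contain an equal-time response, which vanishes by causality in the discrete Itô scheme. Theorem 1 shows that no correction of either size survives in (1.1), however the diagrams are organized.

Several restrictions remain.

- **Noise.** We need $\kappa>0$, and our bounds are not uniform as $\kappa\to0$. They do not apply to two copies driven by the same noise, which is the system that detects chaos.
- **Bias and leak.** Either would produce order-one overlaps between different times. The cuts of sec. 3.1 would then cease to be small perturbations.
- **Depth.** We have not optimized the exponent $1/300$, and we do not treat $T\to\infty$ at fixed $N$.
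- **Large orders.** We claim neither convergence nor Borel summability of the series.

## Appendix A: Resampling the weights

Here we prove Proposition 5. At each step, the noise destroys a fixed fraction of the information that the final state carries about the past. Reuse of the weights could restore some of it. We bound this effect by resampling $W$ on the directions already visited.

In this appendix $C$ is independent of $k$, provided $N\ge N_0(k)$. The tree has $n=O_k(\log N)$ vertices, so $n^2\le K$. A statement is *typical* if it fails with probability at most $Ce^{-K}$.

### A.1 Typical overlaps

Each vertex $a$ has at most one $b\ne a$ with $d(a,b)\le L$. So (2.3) gives $\|S\|\le C$.

Now fix $j$. By (2.5), the entries of $\mathcal L^j$ are at most $Cjm^{2j}$. Discard the routes that switch to the diagonal at a pair with $d>L$; their weights are $O(1/N)$. A vertex has at most two descendants at distance $j<L$, and at most four vertices within $d<2L$. So the remaining matrix has a bounded number of nonzero entries in each row and column. Schur's test gives
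$$\|\mathcal L^j\|_{F\to F}\le Cjm^{2j}+o(1).$$
Choosing $j$ so that this is below $1/2$, we obtain $\|(I-\mathcal L)^{-1}\|_{F\to F}\le C$.

For $\|B\|_F=1$, the quantity $\operatorname{tr}(B\eta)$ is a centered average of $N$ independent copies of $\phi(x)^{\mathsf T}B'\phi(x)$. Here $x\sim\mathcal N(0,S)$, and $\|B'\|_F\le C$ because each vertex has at most two children. This variable is bounded by $Cn$. Two applications of the Gaussian Poincaré inequality bound its variance by $C\,\mathbb E|B'\phi(x)|^2\le C$. Bernstein's inequality and a net of size $5^{n^2}$ show that typically $\|\eta\|_F\le C\sqrt{K/N}$.

Let $W'$ be an independent copy of $W$. By (2.7), (2.4) and the standard norm bounds for Gaussian matrices, typically
$$\|\Sigma-S\|_F\le C\sqrt{K/N},\quad\|X-X^0\|_F\le C\sqrt K,\quad\|X\|\le C\sqrt N,\quad\|W\|+\|W'\|\le C. \tag{A.1}$$

Write $H_0,\dots,H_L=Y$ for the last $L+1$ generations, each an $N\times k$ matrix. Let $Z_j=W\phi(H_{j-1})$, where $H_{-1}$ is the generation preceding $H_0$. Let $X_{<j}$ collect all columns before generation $j$, and put $\Phi_j=\phi(X_{<j})$. Let $\Pi_j$ be the orthogonal projection onto the column span of $\Phi_j$.

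Projection onto the first Hermite polynomials gives $\mathbb E\,\phi(x)\phi(x)^{\mathsf T}\ge\langle\phi'\rangle^2S$. On (A.1) we therefore have $\Phi_j^{\mathsf T}\Phi_j\ge(N/C)I$, and so
$$|\Pi_jv|^2\le\frac CN|\Phi_j^{\mathsf T}v|^2\qquad\text{for all }v. \tag{A.2}$$

### A.2 Two changes of measure

Define
$$W_j=W(I-\Pi_j)+W'\Pi_j,\qquad W_{-1}=W,\qquad\Pi_{-1}=0.$$
The states and noises up to generation $j$ reveal $W$ only through successive products with columns of $\Phi_j$. Each such product leaves $W$ Gaussian on the orthogonal complement of the directions used. Hence $W_j$ has the law of $W$ and is independent of those states and noises.

We use two auxiliary laws.

- Under $\mathbb P_j$, generations up to $j$ are produced by $W$, and later ones by $W_j$.
- Under $\mathbb Q_j$, the variables $X_{<j}$, $W_j$ and $Z_j$ are independent. The first two keep their laws, and $Z_j$ has independent $\mathcal N(0,q-\kappa)$ entries. Then $H_j$ is $Z_j$ plus noise, and later generations are produced by $W_j$.

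**Transfer principle.** *There is a $C_0$ such that the complement of an event is typical whenever the event has probability at most $e^{-C_0K}$ under $\mathbb P_j$ or $\mathbb Q_j$. In the second case, the event must depend only on the variables defined under $\mathbb Q_j$.*

To prove this, put $w_a=(W-W_j)\phi(h_{a^-})/\sqrt\kappa$ for vertices after generation $j$. Then
$$\log\frac{d\mathbb P}{d\mathbb P_j}=\sum_a\big(\xi_a\cdot w_a-\tfrac12|w_a|^2\big)+\sum_a|w_a|^2.$$
The first sum is the logarithm of a mean-one martingale, so it is typically at most $K$. Since $S$ vanishes between different depths, (A.1) and (A.2) bound the second by $CN\|\Sigma-S\|_F^2\le CK$. This proves the claim for $\mathbb P_j$.

Next, by (2.1), $Z_j$ has independent Gaussian rows given $X_{<j}$. In block notation, its mean and row covariance are
$$X_{<j}\Sigma_{<<}^{-1}\Sigma_{<j}\qquad\text{and}\qquad\Sigma_{jj}-\kappa I-\Sigma_{j<}\Sigma_{<<}^{-1}\Sigma_{<j}.$$
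On (A.1), the mean has Frobenius norm at most $C\sqrt K$, and the covariance is within $C\sqrt{K/N}$ of $(q-\kappa)I$ in Frobenius norm. These two conditions involve only $X_{<j}$. When they hold, a Gaussian integral bounds the second moment of the conditional density of $Z_j$, relative to its law under $\mathbb Q_j$, by $e^{CK}$. Cauchy–Schwarz reduces the claim for $\mathbb Q_j$ to that for $\mathbb P_j$.

### A.3 One step backward

For a weight matrix $A$, let $p_l^A(H,Y)$ be the $l$-step density of $k$ copies with independent noise. Let $\mu_l^A(Y)$ be its average over $H\sim\nu^{\otimes k}$. For $0\le j<L$, set
$$\pi_j=p_{L-j}^{W_j}(H_j,Y),\qquad\mu_j=\mu_{L-j}^{W_j}(Y),\qquad\iota_j=\max\{0,\log(\pi_j/\mu_j)\}.$$
Let $\hat\pi_j$ be the average of $p_{L-j}^{W_j}(Z_j+\sqrt\kappa\,\Xi,Y)$ over a standard Gaussian matrix $\Xi$. We claim that typically
$$\log(\hat\pi_j/\mu_j)\le\tfrac{1+\beta}2\,\iota_j+CK, \tag{A.3}$$
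$$\pi_{j-1}\le e^{CK}\hat\pi_j,\qquad\mu_{j-1}\ge e^{-CK}\mu_{L-j}^{W_{j-1}}(Y)\qquad(j\ge1), \tag{A.4}$$
$$\log\big(\mu_{L-j}^{W_{j-1}}(Y)/\mu_j\big)\ge-CK-C\sqrt{K\iota_j}. \tag{A.5}$$

**Proof of (A.3).** Under $\mathbb Q_j$, the pair $(Z_j,H_j)$ is Gaussian with coordinatewise correlation $\rho$. For such a pair, Nelson's theorem [15] states that
$$\|\mathbb E[\psi(H_j)\mid Z_j]\|_2\le\|\psi\|_{1+\rho^2}.$$

Given $(W_j,Y)$, the pair has density $r(H_j)=\pi_j/\mu_j$ relative to this Gaussian prior. The prior conditional mean of $r$ given $Z_j$ is $\hat r=\hat\pi_j/\mu_j$. For an integer $i\ge0$, let $\hat r_i$ be the prior conditional mean of $r1_{r\le e^i}$. Since $r$ has mean one, Nelson's theorem gives $\|\hat r_i\|_2^2\le e^{\beta i}$.

The posterior probability of $\{r\le e^i,\ \hat r>e^{\beta i+2w}\}$ is the prior mean of $\hat r_i1_{\hat r>e^{\beta i+2w}}$. By Cauchy–Schwarz and Markov's inequality, this is at most $e^{-w}$. Take $w=2C_0K+(1-\beta)i/4$, sum over $i$, and transfer. The choice $i=\lceil\iota_j\rceil$ gives (A.3).

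**Proof of (A.4).** If $Y$ has density $\pi$ and $\pi'$ is another probability density, then $\pi'(Y)>e^w\pi(Y)$ has probability at most $e^{-w}$.

Under $\mathbb P_j$, given $W$, $W'$ and $X_{<j}$, the density of $Y$ is $\hat\pi_j$. Comparing it with $\pi_{j-1}$ gives the first inequality. Under $\mathbb Q_{j-1}$, given $W_{j-1}$, the density of $Y$ is $\mu_{j-1}$. Comparing it with $\mu_{L-j}^{W_{j-1}}$ gives the second. In both cases we take $w=C_0K$ and transfer.

**Proof of (A.5).** Put
$$A=W_{j-1}-W_j=(W-W_j)(\Pi_j-\Pi_{j-1}).$$
Let $\mathbb E'$ average over $k$ auxiliary paths of length $L-j$, produced by $W_j$ from $\nu^{\otimes k}$ and conditioned to end at $Y$. Let the columns of $\Phi'$ and $\Xi'$ be the activation and the noise used at each of their steps. Changing the weights along these paths and applying Jensen's inequality gives
$$\log\frac{\mu_{L-j}^{W_{j-1}}(Y)}{\mu_j}\ge\mathbb E'\Big[\kappa^{-1/2}\operatorname{tr}(\Xi'^{\mathsf T}A\Phi')-\frac1{2\kappa}\|A\Phi'\|_F^2\Big].$$
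We have $A=A\Pi_j$, and typically $\|A\|\le C$. By Cauchy–Schwarz, it suffices to show that typically
$$\mathbb E'\|\Pi_j\Phi'\|_F^2\le CK,\qquad\mathbb E'\|A^{\mathsf T}\Xi'\|_F^2\le C(K+\iota_j). \tag{A.6}$$

Define three positive semidefinite matrices, each a function of $(W_j,Y)$:
$$M_1=\tfrac1N\mathbb E'\Phi'\Phi'^{\mathsf T},\qquad M_2=\tfrac1N\mathbb E'\Xi'\Xi'^{\mathsf T},\qquad M_3=W_j^{\mathsf T}M_2W_j.$$
By (A.2), the two quantities in (A.6) are at most
$$C\|M_1^{1/2}\Phi_j\|_F^2\qquad\text{and}\qquad C\|M_2^{1/2}W\Phi_j\|_F^2+C\|M_3^{1/2}\Phi_j\|_F^2. \tag{A.7}$$

After averaging over $\mathbb Q_j$, the auxiliary paths are $k$ unconditioned chains with independent roots. By Lemma 3 and the Gaussian norm bound, $\|\Phi'\|^2+\|\Xi'\|^2\le CN$ outside an event of probability $e^{-cN^{2\delta}}$. This quantity has polynomially bounded second moment. Markov's inequality for its excess over $CN$, followed by transfer, shows that typically
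$$\|M_l\|\le C,\qquad\operatorname{tr}M_l\le Cn\qquad(l=1,2,3). \tag{A.8}$$

Now fix any $M\ge0$ satisfying (A.8), and let $R$ be $X^0$, $\phi(X^0)$ or the matrix of true noises. Its rows are independent and centered, so $\mathbb E\|M^{1/2}R\|_F^2\le Cn^2$. Also, $\|M^{1/2}R\|_F$ is a $C$-Lipschitz function of standard Gaussian variables. Gaussian concentration gives
$$\mathbb P\big(\|M^{1/2}R\|_F^2>C(K+w)\big)\le e^{-w}\qquad(w\ge0). \tag{A.9}$$
The same bound holds for an initial set of columns of $X$ or $\phi(X)$, if we intersect with the event that those columns of $X$ are within $C\sqrt K$ of $X^0$. This event is typical and depends only on those columns. We intersect with it and with (A.8) in what follows.

Under $\mathbb Q_j$, the matrices $M_1,M_3$ are independent of $X_{<j}$. So (A.9) and transfer bound their terms in (A.7) by $CK$.

For the remaining term, each column of $W\Phi_j$ equals $h_a-\sqrt\kappa\,\xi_a$ for a distinct vertex $a$ of generation at most $j$. Under $\mathbb P_j$, these states and noises are independent of $W_j$, and $Y$ has conditional density $\pi_j$. On $\{\iota_j\le i\}$ we have $\pi_j\le e^i\mu_j$. On this event, the joint law is therefore at most $e^i$ times a law under which $(W_j,Y)$ is independent of those states and noises.

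Apply (A.9) under that law with $w=2C_0K+2i$, sum over the integers $i\ge0$, and transfer. This shows that typically
$$\|M_2^{1/2}W\Phi_j\|_F^2\le C(K+\iota_j),$$
which proves (A.6) and hence (A.5).

**Conclusion.** Combining (A.3)–(A.5) gives
$$\iota_{j-1}\le\tfrac{1+\beta}2\,\iota_j+C\sqrt{K\iota_j}+CK\le\beta'\iota_j+CK .$$
On (A.1), the explicit one-step Gaussian density gives $\iota_{L-1}\le CkN$. Since $\beta'^L\le N^{-2}$, iteration yields $\iota_0\le CK$.

Under $\mathbb P_0$, given $W$, $W'$ and the generations up to $0$, the density of $Y$ is $\pi_0$. As in (A.4), it follows that typically $p_L^W(H_0,Y)\le e^{CK}\pi_0$. Inequality (A.5) with $j=0$ gives $\mu_L^W(Y)\ge e^{-CK}\mu_0$. Therefore
$$\sum_{a=1}^k\log\frac{p_L(H_0^a,Y^a)}{\mu(Y^a)}=\log\frac{p_L^W(H_0,Y)}{\mu_L^W(Y)}\le C_1K.$$
We have used $O(L)$ typical statements, so the failure probability is at most $CLe^{-K}\le e^{-K/2}$. ∎

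## References

[1] K. T. Grosvenor and R. Jefferson, *The edge of chaos: quantum field theory and deep neural networks*, arXiv:2109.13247.

[2] D. A. Roberts, S. Yaida and B. Hanin, *The Principles of Deep Learning Theory*, arXiv:2106.10165.

[3] B. Hanin, *Random fully connected neural networks as perturbatively solvable hierarchies*, arXiv:2204.01058.

[4] H. Sompolinsky, A. Crisanti and H. J. Sommers, *Chaos in random neural networks*, Phys. Rev. Lett. 61 (1988) 259.

[5] L. Molgedey, J. Schuchhardt and H. G. Schuster, *Suppressing chaos in neural networks by noise*, Phys. Rev. Lett. 69 (1992) 3717.

[6] G. Ben Arous and A. Guionnet, *Large deviations for Langevin spin glass dynamics*, Probab. Theory Relat. Fields 102 (1995) 455.

[7] O. Moynot and M. Samuelides, *Large deviations and mean-field theory for asymmetric random recurrent neural networks*, Probab. Theory Relat. Fields 123 (2002) 41.

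[8] J. Touboul, *Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang*, arXiv:2610.38893.

[9] K. Segadlo, B. Epping, A. van Meegen, D. Dahmen, M. Krämer and M. Helias, *Unified field theoretical approach to deep and recurrent neuronal networks*, arXiv:2112.05589.

[10] D. G. Clark, *Linear equivalence of nonlinear recurrent neural networks*, arXiv:2604.23489.

[11] M. Seleznova, *How long does infinite width last? Signal propagation in long-range linear recurrences*, arXiv:2605.05113.

[12] A. Caesar, *Finite-width shift of the edge of chaos in deep neural networks*, arXiv:2611.06582.

[13] J. Glimm and A. Jaffe, *Quantum Physics: A Functional Integral Point of View*, 2nd ed., Springer, 1987.

[14] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Commun. Math. Phys. 325 (2014) 333.

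[15] E. Nelson, *The free Markoff field*, J. Funct. Anal. 12 (1973) 211.

[16] R. Ahlswede and P. Gács, *Spreading of sets in product spaces and hypercontraction of the Markov operator*, Ann. Probab. 4 (1976) 925.

[17] C.-F. Chen, J. Garza-Vargas, J. A. Tropp and R. van Handel, *A new approach to strong convergence*, arXiv:2405.16026.
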